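# A short proof of consistency and asymptotic normality of least squares in mean and variance joint models with clipped-Laplace links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the weighted least squares estimator in the mean and variance joint (MVJ) model of Liu & Yuan (2024) is strongly consistent and asymptotically normal. In polar coordinates around the true parameter, the rescaled Taylor remainder of the conditional mean solves a contracting recursion. It is therefore continuous on a compact set, although the link is not twice differentiable. Both limit theorems then follow from one exact identity and one uniform law of large numbers. No score equation, Hessian, preliminary rate or drift condition is needed. The ergodicity result of Liu & Yuan follows from a counting argument, which also shows that their irreducibility condition excludes feedback in the mean. Our proof of the limit theorems covers every stationary ergodic MVJ process, with or without feedback.

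**Keywords:** Asymptotic normality, Bounded integer-valued time series, Clipped-Laplace link, Conditional least squares, Strong consistency.

## 1 Introduction

Counts with a known upper bound, such as daily pollution grades, have a variance that is constrained by their mean. Liu & Yuan (2024) introduced the MVJ model to describe the two moments together. Their main theoretical result is the strong consistency and asymptotic normality of the weighted least squares (WLS) estimator. It is stated as their Theorems 3.1 and 3.2, and it rests on the ergodicity asserted in their Proposition 3.1.

Results of this kind go back to Jennrich (1969) for regression and to Klimko & Nelson (1978) for stochastic processes. Aknouche & Francq (2023) developed WLS theory for observation-driven time series, and Armillotta (2023) extended it to several dimensions. Lu & Zhu (2026) studied quasi-likelihood estimation with the smooth softplus link. The usual proof obtains consistency from a uniform law for the criterion. It then differentiates the mean recursion twice, proves a second uniform law for the Hessian, and expands the score equation.

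That proof requires continuous second derivatives (see Assumption A5 of Armillotta, 2023), which the clipped-Laplace link does not have. Pollard (1985) and Newey & McFadden (1994, Section 7) allowed nonsmooth criteria, at the price of a stochastic equicontinuity condition that must be verified separately. Liu & Yuan placed their own proofs in a supplement that we have not seen, so our comparison is with these published arguments.

We instead write the criterion exactly as
$$Q_T(\theta+\tau u)-Q_T(\theta)=\tau^2A_T(\tau,u)-2\tau u^{\mathsf T}S_T,\qquad \tau\ge0,\ \|u\|=1,$$
where $S_T$ is an average of martingale differences. We show that $A_T$ is an ergodic average of functions that are continuous up to and including $\tau=0$. Its uniform convergence gives each of the two theorems in a few lines. The only limit theorems used in this argument are the ergodic theorem and the martingale central limit theorem.

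Several ingredients are classical. Straumann & Mikosch (2006) treated filters and their derivatives as contracting recursions. The uniform law, which we reprove, is that of Ranga Rao (1962), and Wu (1981) applied strong laws for continuous random functions to least squares. Dacunha-Castelle & Gassiat (1997) used radius and direction as parameters in mixture models. Comparing an estimator with the minimizer of a quadratic approximation is a device of Chernoff (1954) and Pollard (1985). Our contribution is the recursion for the remainder, which lets a single uniform law serve for both theorems.

Section 2 recalls the conditional distribution and the link. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section S1 of the Supplementary Material, which is included below.

## 2 The conditional distribution and the clipped-Laplace link

### 2.1 The conditional distribution

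Fix an integer $d\ge1$, let $\Delta(\mu)=\lfloor\mu\rfloor$, and let $r$ be a random variable in $[0,1]$. For $\mu\in(0,d)$, Liu & Yuan (2024) construct a distribution $P_\mu$ on $\{0,\dots,d\}$ as follows. Given $r$, round
$$(1-r)\Delta(\mu)\quad\text{and}\quad(1-r)\{\Delta(\mu)+1\}+rd$$
to neighbouring integers $\kappa_1$ and $\kappa_2$, independently and without bias. Then draw from the distribution on $\{\kappa_1,\kappa_2\}$ with mean $\mu$. Thus $P_\mu$ has mean $\mu$ and variance
$$V(\mu)=E\Big(\{\mu-(1-r)\Delta(\mu)\}\big[(1-r)\{\Delta(\mu)+1\}+rd-\mu\big]\Big),\tag{2.1}$$
which depends on the law of $r$ only through $\vartheta=(Er,Er^2)^{\mathsf T}$.

### 2.2 The clipped-Laplace link

Fix $\sigma>0$ and put $s=d/(d+2\sigma\log2)$. The clipped-Laplace link $g=\mathrm{CL}_\sigma(\cdot|d):\mathbb R\to(0,d)$ is determined by $g(d/2)=d/2$ and
$$g'(x)=\frac{s}{2\exp\{\operatorname{dist}(x,[0,d])/\sigma\}-1}.$$
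Hence $0<g'<1$, and $g'$ is Lipschitz. The second derivative satisfies $|g''|\le2/\sigma$ and is continuous except for jumps at $0$ and $d$.

For $\tau>0$ and real $x,z,w$, define $\Phi_x(\tau,z,w)$ by
$$g(x+\tau z+\tau^2w)=g(x)+\tau zg'(x)+\tau^2\Phi_x(\tau,z,w).\tag{2.2}$$

**Proposition 2.1.** *For every $x$, the function $\Phi_x$ extends continuously to $[0,\infty)\times\mathbb R^2$. The extension is measurable in $x$, is $1$-Lipschitz in $w$, and satisfies $|\Phi_x(\tau,z,0)|\le z^2/\sigma$.*

## 3 The MVJ$(p_1,p_2)$ model

Let $\mathcal F_t=\sigma(D_j,\mu_j:j\le t)$. The MVJ$(p_1,p_2)$ model is
$$D_t\mid\mathcal F_{t-1}\sim P_{\mu_t},\qquad \mu_t=g(\xi_t),\qquad \xi_t=c+\sum_{i=1}^{p_1}\phi_iD_{t-i}+\sum_{j=1}^{p_2}\psi_j\mu_{t-j},\tag{3.1}$$
where $p_1\ge1$, $p_2\ge0$, $\phi_{p_1}\ne0$, and $\psi_{p_2}\ne0$ if $p_2\ge1$. Write
$$\theta=(c,\phi_1,\dots,\phi_{p_1},\psi_1,\dots,\psi_{p_2})^{\mathsf T},\qquad e_t=D_t-\mu_t.$$
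Then $|e_t|\le d$ and $E(e_t|\mathcal F_{t-1})=0$.

### 3.1 Stationarity and ergodicity

Let $p=\max(p_1,p_2)$. The vectors $Y_t=(D_t,\mu_t,\dots,D_{t-p+1},\mu_{t-p+1})$ form a Markov chain on $\mathbb E=(\{0,\dots,d\}\times[0,d])^p$. As in Meyn & Tweedie (2009), the chain is *irreducible* if, for some nonzero measure $\nu$, every set of positive $\nu$-measure is reached with positive probability from every state.

Liu & Yuan assume irreducibility, aperiodicity and two root conditions. The first of these alone gives the conclusions of their Proposition 3.1.

**Proposition 3.1.** *Suppose that $(Y_t)$ is irreducible. Then:*

1. *The chain has a unique invariant probability measure $\lambda$, which has moments of all orders, and the stationary chain is ergodic.*
2. *For every initial state and every $f\in L_1(\lambda)$, $T^{-1}\sum_{t=1}^Tf(Y_t)\to\lambda(f)$ almost surely.*
3. *Necessarily $p_2=0$.*

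**Remark 3.1.** Failure of irreducibility under feedback is familiar from Poisson autoregressions (Fokianos et al., 2009; Neumann, 2011). The proofs of Theorems 3.1 and 3.2 below do not use $p_2=0$. They also apply if irreducibility is assumed only on an absorbing subset of $\mathbb E$ that carries the stationary process, because that process is then ergodic (see Section S1.2).

Stationary ergodic solutions with feedback do exist. For example, if $r\in\{0,1\}$, then $P_\mu$ is continuous in $\mu$. For every order and every $\theta$, the chain is then Feller on a compact space. It has invariant measures by the Krylov–Bogolyubov theorem, and any extreme one is ergodic.

### 3.2 Conditional least-squares estimation

We keep the setting of Liu & Yuan. The process is taken in its stationary version, indexed by $\mathbb Z$. Denote the coordinates of a generic vector $b$ by $c(b)$, $\phi_i(b)$ and $\psi_j(b)$. The true value $\theta$ belongs to a compact set
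$$\Theta\subset\Big\{b:\sum_i|\phi_i(b)|+\sum_j|\psi_j(b)|<1\Big\}.$$
For $b\in\Theta$, the fitted mean is the bounded solution of
$$\mu_t(b)=g\Big(c(b)+\sum_i\phi_i(b)D_{t-i}+\sum_j\psi_j(b)\mu_{t-j}(b)\Big).\tag{3.2}$$
The stationary weight $W_t>0$ is a fixed measurable function of $(D_{t-1},\mu_{t-1},\dots)$. The WLS estimator $\hat\theta_T$ is any measurable minimizer over $\Theta$ of
$$Q_T(b)=\frac1T\sum_{t=1}^TW_t\{D_t-\mu_t(b)\}^2.$$

Introduce the compact set of polar coordinates
$$\mathcal P=\{(\tau,u):\tau\ge0,\ \|u\|=1,\ \theta+\tau u\in\Theta\}.$$
Call a process $f_t(k)$ *regular* if $f_t(k)=f(k;D_{t-1},D_{t-2},\dots)$, where $f$ is bounded, continuous in the parameter $k$ (if there is one), and measurable in the counts.

**Proposition 3.2.** *Equation (3.2) has a unique bounded solution. It is regular, and $\mu_t(\theta)=\mu_t$. Moreover, there are regular processes $G_t$ and $\eta_t(\tau,u)$ such that*
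$$\mu_t(\theta+\tau u)=\mu_t+\tau u^{\mathsf T}G_t+\tau^2\eta_t(\tau,u),\qquad(\tau,u)\in\mathcal P.\tag{3.3}$$
*In particular, $G_t=\partial\mu_t(\theta)/\partial\theta$ when $\theta$ is interior to $\Theta$.*

The main results are as follows.

**Theorem 3.1.** *Suppose that the condition of Proposition 3.1 holds or, more generally, that the process is any stationary ergodic solution of (3.1). Assume that $E(W_t)<\infty$ and that $\mathbb P\{\mu_t(b)\ne\mu_t\}>0$ for every $b\in\Theta\setminus\{\theta\}$. Then $\hat\theta_T\to\theta$ almost surely.*

**Theorem 3.2.** *In addition to the conditions of Theorem 3.1, assume that $\theta$ is interior to $\Theta$ and that $K_1=E(W_tG_tG_t^{\mathsf T})$ is positive definite. Then, with $S_T=T^{-1}\sum_{t=1}^TW_te_tG_t$,*
$$\hat\theta_T-\theta=K_1^{-1}S_T+o(\|S_T\|)\quad\text{almost surely}.\tag{3.4}$$
*If also $E\|W_te_tG_t\|^2<\infty$, then*
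$$\sqrt T(\hat\theta_T-\theta)\xrightarrow{d}N(0,K_1^{-1}\Gamma_1K_1^{-1}),\qquad\Gamma_1=E(W_t^2e_t^2G_tG_t^{\mathsf T}).$$

**Remark 3.2.** These statements contain Theorems 3.1 and 3.2 of Liu & Yuan. Interiority is their requirement that $\Theta$ contain a neighbourhood $\mathcal B$ of $\theta$. Our last moment condition follows by putting $b=\theta$ in their condition
$$E\sup_{b\in\Theta}\big\|W_t\{D_t-\mu_t(b)\}\,\partial\mu_t(b)/\partial b\big\|^2<\infty.$$

The method also handles estimated weights. Let $\breve\theta_T$ be the WLS estimator whose weights are $1/V(\mu_t)$ evaluated at a consistent preliminary estimator of $(\theta,\vartheta)$.

**Corollary 3.1.** *Suppose that $(Y_t)$ is irreducible, that $\mathbb P(\mu_t\in\mathbb Z)=0$, and that the conditions of Theorem 3.2 hold with $W_t=1/V(\mu_t)$. Then*
$$\sqrt T(\breve\theta_T-\theta)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma^{-1}=E\{G_tG_t^{\mathsf T}/V(\mu_t)\}.$$

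**Remark 3.3.** Theorem 3.3 of Liu & Yuan states this limit without excluding integer means. Some restriction is necessary, because $V$ can jump at the integers. Section S1.3 gives a counterexample.

## 4 Discussion

The jumps of $g''$ obstruct the Hessian argument because $g''$ has no limit at the points $0$ and $d$. It does have a limit from each side, and polar coordinates record the side. This is enough for the elementary uniform law. The proof of Theorems 3.1 and 3.2 uses only the mean and the bounded support of $P_\mu$, and it differentiates the fitted mean only once, at $\theta$.

We have not treated the estimation of $\vartheta$ (Theorems 3.4 and 3.5 of Liu & Yuan). Nor do we claim that a stationary solution exists for every law of $r$ when $p_2\ge1$. By Proposition 3.1, that case lies outside their hypotheses.

## Supplementary Material

### S1 Proofs

#### S1.1 Consistency and asymptotic normality

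**Proof of Proposition 2.1.** Taylor's formula gives, for $\tau>0$,
$$\Phi_x(\tau,z,w)=w\int_0^1g'(x+\tau z+a\tau^2w)\,da+z^2\int_0^1(1-a)g''(x+a\tau z)\,da,$$
where the last term is zero if $z=0$. As $(\tau,z,w)\to(0,z_0,w_0)$, the right side tends to
$$w_0g'(x)+\tfrac12z_0^2g''(x\pm).$$
Here the sign is that of $z_0$; for $z_0=0$ the last term vanishes because $g''$ is bounded. This defines the continuous extension, which is measurable in $x$. The Lipschitz property follows from (2.2) and $|g'|\le1$, and the bound follows from $|g''|\le2/\sigma$. ∎

**Proof of Proposition 3.2.** Put $\rho=\max_{b\in\Theta}\sum_j|\psi_j(b)|<1$. Consider a recursion
$$y_t=F_t(k;y_{t-1},\dots,y_{t-p_2}),\qquad t\in\mathbb Z,$$
in which $F_t$ is a fixed measurable function of the past counts. Suppose that $F_t$ is continuous in $(k,y)$, is $\rho$-Lipschitz in $y$ for the maximum norm, and satisfies $|F_t(k;0)|\le C$. The recursion is then a contraction of $\ell^\infty(\mathbb Z)$, so it has a unique bounded solution. The $n$th iterate from zero is regular and lies within $C\rho^n/(1-\rho)$ of the solution. Hence the solution is regular.

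Applied to (3.2), this shows that $\mu_t(b)$ is well defined and regular. By uniqueness, $\mu_t(\theta)=\mu_t$. Let
$$x_t=(1,D_{t-1},\dots,D_{t-p_1},\mu_{t-1},\dots,\mu_{t-p_2})^{\mathsf T},$$
so that $\xi_t=\theta^{\mathsf T}x_t$. The same principle defines a regular $G_t$, coordinate by coordinate, through
$$G_t=g'(\xi_t)J_t,\qquad J_t=x_t+\sum_j\psi_jG_{t-j}.$$
Write $b=\theta+\tau u$. By Proposition 2.1, the principle also defines a regular $\eta_t=\eta_t(\tau,u)$ on all of $\mathcal P$ through
$$\eta_t=\Phi_{\xi_t}(\tau,u^{\mathsf T}J_t,w_t),\qquad w_t=\sum_j\{\psi_j(u)\,u^{\mathsf T}G_{t-j}+\psi_j(b)\,\eta_{t-j}\}.$$

Set $m_t=\mu_t+\tau u^{\mathsf T}G_t+\tau^2\eta_t$, and substitute $m_{t-j}$ for $\mu_{t-j}(b)$ in (3.2). Since $\psi_j(b)=\psi_j+\tau\psi_j(u)$, the argument of $g$ becomes
$$b^{\mathsf T}x_t+\sum_j\psi_j(b)(\tau u^{\mathsf T}G_{t-j}+\tau^2\eta_{t-j})=\xi_t+\tau u^{\mathsf T}J_t+\tau^2w_t.$$
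By (2.2), $g$ maps this number to $m_t$. So $(m_t)$ is a bounded solution of (3.2), and uniqueness gives (3.3). ∎

**Proof of Theorem 3.1.** Insert (3.3) into the criterion and expand the square. For $(\tau,u)\in\mathcal P$,
$$Q_T(\theta+\tau u)-Q_T(\theta)=\tau^2A_T(\tau,u)-2\tau u^{\mathsf T}S_T,\tag{S.1}$$
where
$$A_T=\frac1T\sum_{t=1}^Tf_t,\qquad f_t(\tau,u)=W_t\{(u^{\mathsf T}G_t+\tau\eta_t)^2-2e_t\eta_t\}.$$

Each $f_t$ is continuous on $\mathcal P$ and bounded by a constant multiple of $W_t$. By dominated convergence, its modulus of continuity $\omega_t(\delta)$ satisfies $E\omega_t(\delta)\to0$ as $\delta\to0$. In particular, $A=Ef_t$ is continuous. Apply the ergodic theorem to $\omega_t(\delta)$ and to $f_t$ at the points of a finite $\delta$-net. This gives $\limsup_T\sup_{\mathcal P}|A_T-A|\le2E\omega_t(\delta)$ almost surely. Letting $\delta\to0$, and applying the ergodic theorem also to $S_T$, we obtain
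$$\sup_{\mathcal P}|A_T-A|\to0,\qquad S_T\to0\qquad\text{almost surely}.\tag{S.2}$$
Since $E(e_t|\mathcal F_{t-1})=0$, the term $W_te_t\eta_t$ has mean zero. Therefore
$$\tau^2A(\tau,u)=E\big[W_t\{\mu_t(\theta+\tau u)-\mu_t\}^2\big],\qquad A(0,u)=u^{\mathsf T}K_1u.\tag{S.3}$$

Fix a sample path on which (S.2) holds, and write $\hat\theta_T=\theta+\hat\tau\hat u$. The inequality $Q_T(\hat\theta_T)\le Q_T(\theta)$ and (S.1) give $\hat\tau A_T(\hat\tau,\hat u)\le2\|S_T\|$. As $\hat\tau$ is bounded and $A\ge0$, it follows that $\hat\tau A(\hat\tau,\hat u)\to0$. By (S.3) and the identifiability assumption, the continuous function $\tau A(\tau,u)$ vanishes on the compact set $\mathcal P$ only where $\tau=0$. Hence $\hat\tau\to0$. ∎

**Proof of Theorem 3.2.** Stay on the same path and put $v_T=K_1^{-1}S_T$. Let $h_T\to0$ be any sequence with $\theta+h_T\in\Theta$. By (S.1)–(S.3) and the uniform continuity of $A$,
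$$Q_T(\theta+h_T)-Q_T(\theta)=(h_T-v_T)^{\mathsf T}K_1(h_T-v_T)-v_T^{\mathsf T}K_1v_T+o(\|h_T\|^2).$$
This applies to $\hat h_T=\hat\theta_T-\theta$ by consistency. It also applies to $v_T$ for large $T$, because $v_T\to0$ and $\theta$ is interior. The inequality $Q_T(\hat\theta_T)\le Q_T(\theta+v_T)$ thus yields
$$\lambda_{\min}(K_1)\|\hat h_T-v_T\|^2\le o(1)\big(\|\hat h_T\|^2+\|v_T\|^2\big)\le o(1)\big(\|\hat h_T-v_T\|^2+\|v_T\|^2\big).$$
Absorbing the first term on the right into the left side gives $\hat h_T-v_T=o(\|v_T\|)$, which is (3.4).

Billingsley (1961) proved that $T^{-1/2}\sum_{t=1}^TZ_t\xrightarrow{d}N(0,EZ_t^2)$ for every stationary, ergodic, square-integrable martingale difference sequence $(Z_t)$. Apply this to each linear combination of the coordinates of $W_te_tG_t$. By the Cramér–Wold device, $\sqrt TS_T\xrightarrow{d}N(0,\Gamma_1)$. Now (3.4) and Slutsky's lemma finish the proof. ∎

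#### S1.2 Ergodicity

**Proof of Proposition 3.1.** Each state has at most $d+1$ successors, so the set reachable from a given state is countable. Its complement is $\nu$-null. Hence $\nu$ charges some point $y^*$, and $y^*$ is reachable from every state.

Suppose that $p_2\ge1$. Since $g$ is injective and $\psi_{p_2}\ne0$, equation (3.1) determines $\mu_{t-p_2}$ from $\mu_t,\dots,\mu_{t-p_2+1}$ and the counts. Solving backwards from $Y_n=y^*$ then determines $\mu_0$ from $n$ and $D_{1-p},\dots,D_n$. So only countably many values $\mu_0\in[0,d]$ can lead to $y^*$, which is a contradiction.

Thus $p_2=0$, and $Y_p$ is a function of $D_{1-p},\dots,D_p$. The possible values of $Y_p$, over all initial states, form a finite absorbing set that every path enters by time $p$. This set has exactly one recurrent class, since $y^*$ is reachable from all its states. Assertions 1 and 2 are now the elementary ergodic theorem for finite Markov chains. ∎

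**Proof of the ergodicity claim in Remark 3.1.** The first paragraph of the preceding proof gives a point $y^*$ reachable from every state of the absorbing subset. The set $C$ of states reachable from $y^*$ is countable, absorbing and irreducible. By stationarity, $\mathbb P(Y_0\notin C,\,Y_n\in C)=0$ for every $n$. Since $C$ is reachable from every state, $\mathbb P(Y_0\in C)=1$. A stationary irreducible chain on a countable set is ergodic. ∎

#### S1.3 Estimated weights

**Proof of Corollary 3.1.** Here $p_2=0$, so $x_t$ takes finitely many values. The true and estimated weights have the forms $w(x_t)$ and $\hat w_T(x_t)$. The variance (2.1) is positive and continuous in $(\mu,\vartheta)$ at noninteger $\mu$. Hence $\hat w_T\to w$ in probability on the support of $x_t$.

Define $\hat A_T$ and $\hat S_T$ with the estimated weights. Every subsequence has a further subsequence along which $\hat w_T\to w$ almost surely. Along it, (S.1) and (S.2) hold for $\hat A_T$ and $\hat S_T$, so the pathwise arguments of Section S1.1 apply unchanged. Therefore
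$$\breve\theta_T-\theta=K_1^{-1}\hat S_T+o_{\mathbb P}(1)\|\hat S_T\|.$$
Moreover,
$$\hat S_T-S_T=\sum_x\{\hat w_T(x)-w(x)\}\,\frac1T\sum_{t=1}^T1(x_t=x)e_tG_t=o_{\mathbb P}(T^{-1/2}),$$
because each inner average has mean square $O(1/T)$. The limit law is thus $N(0,K_1^{-1}\Gamma_1K_1^{-1})$. Finally, $W_t=1/V(\mu_t)$ gives $\Gamma_1=K_1=\Sigma^{-1}$. ∎

**Counterexample for Remark 3.3.** Take $d=3$, $\sigma=1$, $r\equiv1/2$ and $(p_1,p_2)=(1,0)$. Let $c=\{1-1.5(1-s)\}/s$ and $\phi_1=0.1/s$, with $\theta$ interior to $\Theta$. Then $\xi_t\in(0,3)$, and
$$\mu_t=1+0.1D_{t-1},\qquad G_t=s(1,D_{t-1})^{\mathsf T}.$$
All four counts have positive probability from every state, so the chain is irreducible and aperiodic. The root conditions of Liu & Yuan hold because $0<\phi_1<1$.

By (2.1), $V(1)=3/4$ while $V(1-)=1$. Use the $\sqrt T$-consistent preliminary values $\theta-(1/T,0)^{\mathsf T}$ and $\vartheta$. The estimated weights converge to weights $W_t$ for which $W_tV(\mu_t)$ equals $3/4$ if $D_{t-1}=0$ and equals $1$ otherwise. The preceding proof gives the limiting covariance $K_1^{-1}\Gamma_1K_1^{-1}$ for these weights, and direct expansion shows that
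$$K_1^{-1}\Gamma_1K_1^{-1}-\Sigma=\operatorname{var}\big[e_t\{W_tK_1^{-1}-V(\mu_t)^{-1}\Sigma\}G_t\big].$$
This vanishes only if $K_1\Sigma G_t=W_tV(\mu_t)G_t$ almost surely. The matrix $K_1\Sigma$ would then fix $(1,1)^{\mathsf T}$ and $(1,2)^{\mathsf T}$ but multiply $(1,0)^{\mathsf T}$ by $3/4$, which is impossible. ∎
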